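\documentclass[10pt]{article}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\C{\mathbb C}\def\E{\mathbb E}\def\PP{\mathbb P}\def\tH{^{\mathsf H}}
\def\eps{\varepsilon}\def\St{\operatorname{St}}\def\cI{\mathcal I}
\def\va{\bm a}\def\vb{\bm b}\def\ve{\bm e}\def\vh{\bm h}\def\vu{\bm u}\def\vv{\bm v}
\def\vw{\bm w}\def\vx{\bm x}\def\vy{\bm y}\def\vz{\bm z}\def\ze{\bm\zeta}\def\vxi{\bm\xi}
\def\om{\bm\omega}\def\mB{\bm B}\def\mE{\bm E}\def\mI{\bm I}\def\mQ{\bm Q}\def\Th{\bm\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax Limits of Adaptive Probing with a Fixed Codebook\\ under the Gumbel--Softmax and Hard-PMI Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
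\maketitle

\begin{abstract}
This paper determines how many index-only reports are needed to learn the direction of a unit vector in $\C^d$ when the codebook is fixed and the orthonormal probing matrices may depend on earlier reports. The reports follow the phaseless Gumbel--Softmax model at a known temperature $\tau\ge0$, where $\tau=0$ is the hard-PMI rule of limited-feedback MIMO systems. For every codebook of $N\ge2$ distinct lines in $\C^p$ and every $d\ge p+2$, the minimax number of rounds for error $\eps\le1/2$, with success probability $2/3$, is of order
\[
d\log(1/\eps)+\tau^2d^2\log d+\tau^2d^2/\eps^2 ,
\]
with constants that depend only on the codebook. For harmonic codebooks, which include the oversampled DFT and single-layer Type-I codebooks, we also find two leading constants. At $\tau=0$ the number of rounds is asymptotic to $2d\log(1/\eps)/\log N$ as $\eps\to0$ and then $d\to\infty$. Hard PMI thus matches the best vector quantizer with the same number of bits, to first order. At fixed $\tau>0$ and $\eps$, the number is asymptotic to $\frac{p^2}{p-1}\tau^2d^2\log d$ as $d\to\infty$. Finally, at errors well below $\sqrt\tau$, the rate of a codebook is limited by the number of codewords that can tie, which is at most $2p-1$ for almost every codebook, however large.
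\end{abstract}

\section{Introduction}
We consider the recovery of a unit vector $\vh\in\C^d$, up to a global phase, from the indices
\begin{equation}\label{model}
I_t=\operatorname*{arg\,max}_{i\in[N]}\left\{|\vv_i\tH\mQ_t\tH\vh|^2+\tau g_{t,i}\right\},\qquad t=1,\dots,T.
\end{equation}
Here $\vv_1,\dots,\vv_N\in\C^p$ form a fixed codebook, $\mQ_t\in\C^{d\times p}$ has orthonormal columns, and the $g_{t,i}$ are independent standard Gumbel variables. Ties go to the smallest index. For $\tau>0$, the index $I_t$ has the softmax law with logits $|\vv_i\tH\mQ_t\tH\vh|^2/\tau$. This is the model of Chen, Hu, Jiang, Meng, Wei and Zhang \cite{src}. For $\tau=0$, $I_t$ is the precoding matrix indicator (PMI) that a single-antenna user reports in a frequency-division duplex (FDD) system.

In such a system, the standard dictates the codebook and the reporting rule. The base station controls only $\mQ_t$, and it has seen $I_1,\dots,I_{t-1}$ when it chooses this matrix. The analysis in \cite{src} treats the $\mQ_t$ as given in advance, and it closes by asking for the fundamental recovery limit of hard PMI and for algorithms that reach it. We answer this question when the base station may use its past observations, and we do so at every temperature.

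\subsection{Related Work}
\paragraph{Recovery from indices under a fixed design}
For Haar probing at a fixed positive temperature, \cite{src} proves that the maximum likelihood estimator has squared error of order $\tau^2d^3/T$ for large $T$, with a matching local lower bound for that design. Chen, Li, Liu and Wei \cite{follow} treat hard PMI for real signals and independent Haar matrices. They obtain error $d/T$, up to logarithmic and codebook-dependent factors, and explicitly restrict attention to open-loop designs. The same order arises in one-bit phase retrieval \cite{chenyuan}.

\paragraph{Adaptive feedback}
Adaptive precoding for Type-I feedback is used in the cutting-plane method of \cite{ccm} and in other algorithms surveyed in \cite{src}. One-bit energy comparisons are treated in \cite{noam,xuzhang}. Adaptivity is known to give exponential error decay in one-bit compressed sensing \cite{baraniuk} and in active learning of halfspaces \cite{dkm}, and our contraction step is a relative of the perceptron update in \cite{dkm}. To our knowledge, no earlier work gives the minimax number of rounds for a prescribed $N$-ary codebook, or shows that the vector quantization bound \cite{mukkavilli,jindal} can be reached through one.

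\paragraph{Bandit phase retrieval}
With real-valued observations $\ip{\va_t}{\vh}^2$ in Gaussian noise, Lattimore and Hao \cite{lh} found, up to logarithms, a warm-up of $d^2$ rounds and a gap between adaptive and non-adaptive designs. See also \cite{huang,ridge,sgd}. From these works we take the idea of amplifying a weak correlation by probing around the current estimate. Our lower bounds use the log-Sobolev form of Efroimovich's inequality \cite{aras} and an information bound on selection bias \cite{russo}.

\subsection{Main Contributions}
Under Assumption~\ref{ass} below, we prove the following.
\begin{itemize}
\item \textbf{The minimax law for every codebook and temperature.} The optimal number of rounds is of order $d\log(1/\eps)+\tau^2d^2\log d+\tau^2d^2/\eps^2$, up to codebook-dependent constants (Theorem~\ref{thm:main}). The algorithm costs $O(d)$ operations per round. The hard-PMI error therefore decays exponentially in $T/d$. If $\tau d\ge3$ and $\eps\le1/8$, every non-adaptive design needs order $\tau^2d^3/\eps^2$ rounds (Theorem~\ref{thm:lower}).

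\item \textbf{Standard codebooks reach the vector quantization limit.} For a harmonic codebook and large $d$, the first term can be reduced to $(1+\eta)\,2d\log(1/\eps)/\log N$ for any fixed $\eta>0$, at an additive cost $O(d\log\log d)$ (Theorem~\ref{thm:vq}). No $N$-ary feedback scheme has a smaller leading constant. At fixed $\tau>0$ and $\eps$, we also find the constant of the second term for these codebooks (Theorem~\ref{thm:threshold}).

\item \textbf{Ties limit the rate in noise.} At errors well below $\sqrt\tau$, a round is worth at most about $\log k$ nats, where $k$ is the largest number of codewords that can tie (Theorem~\ref{thm:ties}). Harmonic codebooks have $k=N$, while almost every codebook has $k\le2p-1$.
\end{itemize}

\paragraph{Analytical challenges.}
The probing matrix moves all $N$ codewords rigidly, and the set of channels consistent with past reports is not convex. For the minimax law, we place the current estimate on a tie and probe with two mirror-image matrices. Convexity of the log-partition function then gives a drift toward $\vh$ that is uniform in $\tau$. Reaching the quantization limit is harder, because every report must split an arbitrarily shaped set into $N$ nearly equal parts. We show that this is possible, in a block of dimension $m$, after discarding a neighborhood of a subspace of dimension $O(\log m)$. The discarded pieces form a short list that can be searched at negligible cost.

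\subsection{Notation and Organization}
\paragraph{Notation}
We write $\ip{\vx}{\vy}=\operatorname{Re}(\vx\tH\vy)$, and $\St(d,p)$ for the $d\times p$ complex matrices with orthonormal columns. Gradients are real gradients and logarithms are natural. For unit vectors, $\cos(\vu,\vh)=|\vu\tH\vh|$ and $\sin(\vu,\vh)=(1-|\vu\tH\vh|^2)^{1/2}$. Thus $\cos^2$ is the beam precision of \cite{src}. The letters $C$ and $\kappa$ denote large and small positive constants that may change between lines. Unless stated otherwise, they depend only on the codebook.

\paragraph{Organization}
Section~\ref{sec:probe} introduces the probing matrices, and Section~\ref{sec:results} states the theorems. These are proved in Section~\ref{sec:proofs} from lemmas that are established in Section~\ref{sec:lemmas}. Section~\ref{sec:end} lists open problems.

\section{Adaptive Probing}\label{sec:probe}
\begin{assumption}\label{ass}
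The $N\ge2$ codewords are unit vectors, no two of which are collinear. Moreover, $d\ge p+2$, $\|\vh\|=1$, $0<\eps\le1/2$, and $\tau\ge0$ is known.
\end{assumption}
This assumption is in force throughout. A channel of another known norm is covered by replacing $\tau$ with $\tau/\|\vh\|^2$.

A \emph{strategy} chooses $\mQ_t\in\St(d,p)$ from a random seed and $I_1,\dots,I_{t-1}$, and finally outputs a unit vector $\widehat\vu$. Let $T^*=T^*(d,\tau,\eps)$ be the least $T$ for which some strategy satisfies
\[
\inf_{\|\vh\|=1}\PP_{\vh}\{\sin(\widehat\vu,\vh)\le\eps\}\ge2/3 .
\]
Define $T^*_{\rm na}$ in the same way for strategies whose matrices depend on the seed only.

All our matrices have one form. Fix $\vy\in\C^p$ with $\|\vy\|\le1$, and put
\[
\mB=(\mI-\vy\vy\tH)^{1/2},\qquad \vb_i=\mB\vv_i\vv_i\tH\vy,\qquad \ell_i(\ze)=\ip{\vb_i}{\ze}.
\]
For a unit vector $\vu$ and $\Th\in\St(d,p)$ with $\Th\tH\vu=\bm0$, let
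\begin{equation}\label{probe}
\mQ=\vu\vy\tH+\Th\mB\in\St(d,p).
\end{equation}
Choose the phase of $\vh$ so that $\vh=c\vu+s\ve$, where $c=\cos(\vu,\vh)$, $s=\sin(\vu,\vh)$, and $\ve\in\vu^\perp$ is a unit vector. With $\ze=\Th\tH\ve$ and $\lambda=2cs$, expanding the square gives
\begin{equation}\label{score}
|\vv_i\tH\mQ\tH\vh|^2=r_i+\lambda\ell_i(\ze),\qquad r_i=c^2|\vv_i\tH\vy|^2+s^2|\vv_i\tH\mB\ze|^2 .
\end{equation}
We use three choices of $\vy$.

\paragraph{A two-way tie}
The unit sphere of the span of the codebook is connected. It is covered by the closed sets on which a given codeword is optimal, and each of these is nonempty, so two of them meet. After relabeling, there is thus a $\vy$ with $\|\vy\|=1/2$ and $|\vv_1\tH\vy|=|\vv_2\tH\vy|=\max_i|\vv_i\tH\vy|>0$. Here $\mB$ is invertible, so $\vb_1\ne\vb_2$.

\paragraph{A null}
With $\vy=\bm0$, the user sees only the error of the current estimate. This is useful at $\tau=0$, where the report is scale invariant.

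\paragraph{An $N$-way tie}
A codebook is \emph{harmonic} if it consists of the vectors $\vv_a=p^{-1/2}(\chi_1(a),\dots,\chi_p(a))$, $a\in\Gamma$, for distinct characters $\chi_j$ of a finite abelian group $\Gamma$. Oversampled DFT codebooks are harmonic. So is the unrestricted single-panel, single-layer Type-I codebook \cite{3gpp}, for which $\Gamma$ is a product of two cyclic groups and $\mathbb Z_4$. An orthonormal basis is harmonic up to a unitary matrix, which can be absorbed into $\mQ_t$.

For a harmonic codebook, take $\vy=(1,0,\dots,0)$. Then $|\vv_a\tH\vy|^2=1/p$ for all $a$, and $\vb_a=p^{-1}(0,\chi_2\bar\chi_1(a),\dots,\chi_p\bar\chi_1(a))$. These vectors are distinct, and a group of diagonal unitary matrices permutes them transitively. Orthogonality of characters gives
\begin{equation}\label{harm}
\frac1N\sum_a\vv_a\vv_a\tH=\frac{\mI}p,\qquad\sum_a\vb_a=\bm0,\qquad\|\vb_a\|^2=\sigma^2:=\frac{p-1}{p^2}.
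\end{equation}

\section{Non-asymptotic performance guarantees of adaptive probing}\label{sec:results}
\subsection{The minimax number of rounds}
\begin{theorem}[Minimax law]\label{thm:main}
For every codebook there are $\kappa,C>0$ such that, for all $d\ge p+2$, $\tau\ge0$ and $\eps\le1/2$,
\[
\kappa\Phi\le T^*\le C\Phi,\qquad \Phi=d\log\frac1\eps+\tau^2d^2\log d+\frac{\tau^2d^2}{\eps^2}.
\]
The upper bound is attained with at most $Cd$ arithmetic operations per round.
\end{theorem}

\subsection{The leading constant at low temperature}
Let $\bm\gamma$ be a standard complex Gaussian vector in $\C^p$. Let $\pi_*<1$ be the largest probability with which a single codeword maximizes $|\vv_i\tH\bm\gamma|$.

\begin{theorem}[Vector quantization limit]\label{thm:vq}
For every codebook and $\eta>0$ there are $d_0$ and $C$, depending on both, such that the following hold for $d\ge d_0$.
\begin{enumerate}
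\item[(a)] If $\tau=0$, then
$\displaystyle T^*\le(1+\eta)\frac{2d\log(1/\eps)}{\log(1/\pi_*)}+Cd\log\log d$.
\item[(b)] If the codebook is harmonic, then for every $\tau\ge0$,
\[
T^*\le(1+\eta)\frac{2d\log(1/\eps)}{\log N}+C\Big(d\log\log d+\tau^2d^2\log d+\frac{\tau^2d^2}{\eps^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the codebook is harmonic, or more generally that $\pi_*=1/N$. With Theorem~\ref{thm:lower}(a), we find that $T^*(d,0,\eps)\log N/(2d\log(1/\eps))\to1$ as $\eps\to0$ and then $d\to\infty$. That lower bound holds even for a user who may encode $\vh$ freely into $T$ symbols from $[N]$. So the fixed codebook and the fixed reporting rule cost nothing to first order.

The strategy uses a finite table that does not depend on $d$, $\tau$ or $\eps$, and it otherwise runs in polynomial time. We prove that this table exists, but we do not give practical values for its size or for $d_0$.
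\end{remark}

\subsection{The leading constant at fixed temperature}
\begin{theorem}[Sharp threshold]\label{thm:threshold}
Fix a harmonic codebook, $\tau>0$ and $\eps\le1/2$. As $d\to\infty$,
\[
T^*=\frac{p^2}{p-1}\,\tau^2d^2\big(\log d+O(\log\log d)\big).
\]
\end{theorem}
This constant depends on the number of ports $p$, but not on $N$ or $\eps$.

\subsection{Minimax lower bounds}
\begin{theorem}[Explicit lower bounds]\label{thm:lower}
For every codebook the following hold.
\begin{enumerate}
\item[(a)] $T^*\ge\{2(d-1)\log(1/\eps)-\log(3/2)\}/\log N$.
\item[(b)] If $\tau d\ge3$, then $T^*\ge\frac16\tau^2d^2\log(1+d/3)$.
\item[(c)] If $\eps\le1/8$, then $T^*\ge\tau^2d^2/(192\eps^2)$. If also $\tau d\ge3$, then $T^*_{\rm na}\ge\tau^2d^3/(768\eps^2)$.
\end{enumerate}
\end{theorem}
By (c), no non-adaptive design improves on the order $\tau^2d^3/T$ of \cite{src} in this range. For fixed $\tau>0$ and $\eps^2\le1/\log d$, adaptivity saves a factor of order $d$.

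Let $k$ be the largest number of maximizers of $i\mapsto|\vv_i\tH\vy|$, over nonzero $\vy$ in the span of the codebook. Section~\ref{sec:probe} shows that $k\ge2$ always, and that $k=N$ for harmonic codebooks.

\begin{theorem}[Ties limit the rate]\label{thm:ties}
For every codebook and $\eta>0$ there is $\kappa>0$, depending on both, such that for $0<\tau\le1$,
\[
T^*\ge\frac{2(d-1)\log(\kappa\sqrt\tau/\eps)-\log(3/2)}{\log(k+\eta)} .
\]
For almost every codebook of $N$ unit vectors in $\C^p$, one has $k\le2p-1$.
\end{theorem}

\begin{remark}
Fix a large $d$ and let $\eps=\tau\to0$. A harmonic codebook needs about $2d\log(1/\tau)/\log N$ rounds. Almost every codebook of the same size needs at least about $d\log(1/\tau)/\log(2p-1)$ rounds. The ratio is unbounded in $N$. In this regime, DFT structure beats a randomly drawn codebook.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
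\subsection{Auxiliary Lemmas}
The first three lemmas use the two-way tie.

\begin{lemma}[A fixed design]\label{lem:design}
There are $\Th_1,\dots,\Th_M\in\St(d-1,p)$, with $M\le Cd$, such that for every unit $\ve\in\C^{d-1}$ the vectors $\ze_j=\Th_j\tH\ve$ satisfy:
\begin{enumerate}
\item[(D1)] $M^{-1}\sum_j\|\ze_j\|^2\le C/d$;
\item[(D2)] $|\ell_1(\ze_j)-\ell_2(\ze_j)|\ge\max\{\kappa/\sqrt d,\ 20\sqrt d\,\|\ze_j\|^2\}$ for at least $\kappa M$ indices $j$.
\end{enumerate}
Independent Haar matrices have these properties with probability at least $0.99$.
\end{lemma}

Given $\vu$, identify $\C^{d-1}$ with $\vu^\perp$ by a Householder reflection. A \emph{pair} with index $j$ consists of two rounds of \eqref{probe}, with $\Th=\Th_j$ and $\Th=-\Th_j$. From their reports $I^+$ and $I^-$ we form
\[
\vxi=\Th_j(\vb_{I^+}-\vb_{I^-})\in\vu^\perp .
\]
A \emph{batch} consists of $n$ pairs, where either $n<M$ or $M$ divides $n$. In the first case the indices are independent and uniform. In the second case each index is used $n/M$ times. Let $\bar\vxi$ be the average over the batch, and let $\widehat\vxi=\bar\vxi/\|\bar\vxi\|$. If $\bar\vxi=\bm0$, let $\widehat\vxi$ be any unit vector in $\vu^\perp$.

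\begin{lemma}[One batch]\label{lem:batch}
Suppose that $dc^2\ge1/100$ and $s>0$. Let $\mu=\min\{1,cs/(\tau\sqrt d)\}$, with $\mu=1$ if $\tau=0$. There is a constant $\kappa_1\in(0,1]$ such that
\[
\ip{\widehat\vxi}{\ve}\ge\kappa_1\min\{1,\mu\sqrt{n/d}\}
\]
except with probability at most $C/(n\mu^2)$. If $M$ divides $n$, the exceptional probability is also at most $C\tau\sqrt d/(cs)$.
\end{lemma}

\begin{lemma}[Growth and contraction]\label{lem:stages}
Put $c_0^2=\kappa_1^2/32$. Each of the following can be done with probability at least $0.99$.
\begin{enumerate}
\item[(a)] Let $1/100\le m<m'\le c_0^2d$. From $\vu$ with $d\cos^2(\vu,\vh)\ge m$, find $\vu'$ with $d\cos^2(\vu',\vh)\ge m'$ in $C\{m'+\tau^2d^2\log(2m'/m)\}$ rounds.
\item[(b)] Let $\rho>\eps$ and $1-\rho^2\ge\max\{c_0^2,1/(100d)\}$. From $\vu$ with $\sin(\vu,\vh)\le\rho$, find $\vu'$ with $\sin(\vu',\vh)\le\eps$ in $C\{d\log(2\rho/\eps)+\tau^2d^2/\eps^2\}$ rounds.
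\end{enumerate}
\end{lemma}

The next lemma is the core of Theorem~\ref{thm:vq}. Let $f_1,\dots,f_N:\C^p\to\mathbb R$ be $1$-Lipschitz and positively homogeneous of degree one. A \emph{query} about $\vx\in\C^m$ is a pair $(\Th,\vw)\in\St(m,p)\times\C^p$. An answer $i$ is \emph{$\nu$-admissible} at $\vx$ if
\[
f_i(\Th\tH\vx-\vw)\ge\max_jf_j(\Th\tH\vx-\vw)-\nu .
\]

\begin{lemma}[Search at full rate]\label{lem:search}
Suppose that $i\mapsto f_i(\bm\gamma)$ almost surely has a unique maximizer, and that each index is the maximizer with probability at most $\pi<1$. For every $\eta>0$ there are $m$, $K\ge2$, $\nu>0$ and a finite decision tree of queries, of depth at most
\[
(1+\eta)\frac{2m\log K}{\log(1/\pi)},
\]
with the following property. If $\|\vx\|\le1$ and all answers are $\nu$-admissible at $\vx$, then the output satisfies $\|\widehat\vx-\vx\|\le1/(2K\sqrt m)$.
\end{lemma}

For the lower bounds, let $D_t$ consist of the seed and $I_1,\dots,I_t$. Let $\vx$ be a random parameter that determines $\vh$, and let $\cI_t$ be the mutual information between $\vx$ and $D_t$. Write $p_t(i;\vx)$ for the probability of $I_t=i$ given $D_{t-1}$ and $\vx$.

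\begin{lemma}[Information inequalities]\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(a)] If the functions $\log p_t(i;\cdot)$ are locally Lipschitz, then $\cI_t\le\Lambda\sum_{j\le t}\E\|\nabla\log p_j(I_j;\vx)\|^2$. Here $\Lambda=1/(4(d-1))$ if $\vx$ is uniform on the unit sphere of $\C^d$, and $\Lambda=\sigma_0^2/4$ if $\vx\sim\mathcal{CN}(\bm0,\sigma_0^2\mI)$.
\item[(b)] Let $\vx=\vh$ be uniform and $0<\theta<1$. For fixed $\bm A\in\St(d,l)$, one has $\E\exp(\theta d\|\bm A\tH\vh\|^2)\le(1-\theta)^{-l}$. If $\bm A$ is a function of $D_t$, then $\theta d\,\E\|\bm A\tH\vh\|^2\le\cI_t-l\log(1-\theta)$.
\item[(c)] If an event $\mathcal E$ has probability at most $q<1$ under the product of the laws of $\vx$ and $D_t$, then $\PP(\mathcal E)\log(1/q)\le\cI_t+\log2$.
\end{enumerate}
\end{lemma}

We also use repeatedly that a uniform unit vector $\vh$ satisfies $\PP\{\sin(\vu,\vh)\le\eps\}=\eps^{2(d-1)}$ for each fixed $\vu$.

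\subsection{Proof of Theorem~\ref{thm:main}}
Draw the design of Lemma~\ref{lem:design} and a uniform unit vector $\vu$. With probability at least $0.99$, $d\cos^2(\vu,\vh)\ge1/100$. If $c_0^2d>1/100$, apply Lemma~\ref{lem:stages}(a) with $m=1/100$ and $m'=c_0^2d$. Then apply Lemma~\ref{lem:stages}(b). This takes at most $C\Phi$ rounds and succeeds with probability at least $0.96$. Each round involves a bounded number of operations on $d\times p$ matrices.

For the lower bound, Theorem~\ref{thm:lower}(a) gives the first term of $\Phi$. Part (b) gives the second term if $\tau d\ge3$. Otherwise that term is at most $9d$, which the first term dominates up to a constant. Part (c) gives the third term if $\eps\le1/8$. Otherwise that term is at most $64$ times the second.

\subsection{Proof of Theorem~\ref{thm:vq}}
For (a), take $\vy=\bm0$, $f_i(\ze)=|\vv_i\tH\ze|$ and $\pi=\pi_*$. For (b), take the $N$-way tie, $f_i=\ell_i$ and $\pi=1/N$. In case (b), the maximizer at $\bm\gamma$ is almost surely unique because the $\vb_i$ are distinct, and it is uniform by transitivity. Fix the tree of Lemma~\ref{lem:search}. In this proof, constants may also depend on $\eta$. We apply the tree block by block, as in code concatenation \cite{forney}.

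For an orthonormal system $[\vu,\bm\Psi]$ and a vector $\om$, define
\[
\vu_{\om}=\frac{\vu+\bm\Psi\om}{\sqrt{1+\|\om\|^2}},\qquad
\bm\Psi_{\om}=(\bm\Psi-\vu\om\tH)(\mI+\om\om\tH)^{-1/2}.
\]
Direct multiplication shows that $[\vu_{\om},\bm\Psi_{\om}]$ is again orthonormal. We maintain a unitary matrix $[\vu,\mE]$ and a number $b\le1/(4\sqrt d)$ such that
\begin{equation}\label{inv}
\vh\text{ is proportional to }\vu+\mE\vx\quad\text{for some }\vx\text{ with }\|\vx\|_\infty\le b.
\end{equation}

\paragraph{Entry}
Run the algorithm of Theorem~\ref{thm:main} to error $\kappa/\sqrt{\log d}$. This takes $C(d\log\log d+\tau^2d^2\log d)$ rounds. Let $\mE$ be a Haar basis of $\vu^\perp$. By a union bound over the coordinates, $\|\vx\|_\infty\le C\|\vx\|\sqrt{(\log d)/d}$ with probability at least $0.99$. For small $\kappa$, this gives \eqref{inv} with $b=1/(4\sqrt d)$.

\paragraph{One query}
Let $J$ be a set of $m$ coordinates and put $\delta=b\sqrt m$, so that $\|\vx_J/\delta\|\le1$. To ask the query $(\Th,\vw)$ about $\vx_J/\delta$, put $\bm\Psi=\mE_J\Th$ and $\om=\delta\vw$, and probe with $\mQ=\vu_{\om}\vy\tH+\bm\Psi_{\om}\mB$. The offsets $\vw$ are bounded because the tree is finite. Hence, with $\ze=\Th\tH\vx_J/\delta-\vw$,
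\[
\mQ\tH(\vu+\mE\vx)=(1+O(\delta^2))\vy+\delta\mB\ze+O(\delta^3).
\]
In case (a), the report is therefore $C\delta^2$-admissible. In case (b), the noiseless scores, multiplied by $\|\vu+\mE\vx\|^2\le2$, equal $1/p+2\delta\ell_i(\ze)+O(\delta^2)$. The report is then $C(\delta+\tau G/\delta)$-admissible, where $G$ is the largest modulus of the Gumbel variables in that round.

Since $\delta\le\sqrt{m/d}$, in both cases the report is $\nu$-admissible once $d\ge d_0$ and $\tau G\le\kappa b$.

\paragraph{One stage}
Cover the coordinates by $\lceil(d-1)/m\rceil$ blocks of size $m$, the last of which may overlap the others, and run the tree on each block. A standard Gumbel variable satisfies $\PP\{|g|>t\}\le2e^{-t}$. So, except with probability $Cd\,e^{-\kappa b/\tau}$ (zero if $\tau=0$), we obtain $\widehat\vx$ with $\|\widehat\vx-\vx\|_\infty\le b/(2K)$.

Replace $[\vu,\mE]$ by $[\vu_{\widehat\vx},\mE_{\widehat\vx}]$. The new coordinate vector is
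\[
\vx'=\frac{\sqrt{1+\|\widehat\vx\|^2}}{1+\widehat\vx\tH\vx}\,(\mI+\widehat\vx\widehat\vx\tH)^{-1/2}(\vx-\widehat\vx).
\]
Because $\|\widehat\vx\|_\infty\le2b$ and $db^2\le1/16$, the scalar factor has modulus at most $\frac87\sqrt{5/4}$. The matrix equals $\mI-\theta\widehat\vx\widehat\vx\tH$ with $0\le\theta\le1/2$, so its $\ell_\infty$ operator norm is at most $9/8$. The product of these two bounds is below $2$. Hence \eqref{inv} now holds with $b/K$ in place of $b$.

\paragraph{Counting rounds}
Repeat the stage while $b>\max\{\eps/\sqrt d,\,C_1\tau\log d\}$. The values of $b$ are geometric, so for a large constant $C_1$ the failure probabilities sum to at most $0.01$. There are at most $1+\log(1/\eps)/\log K$ stages. Together they use at most
\[
(1+\eta)\Big(1+\frac md\Big)\frac{2d\log(1/\eps)}{\log(1/\pi)}+Cd
\]
rounds. At the end, $\sin(\vu,\vh)\le\|\vx\|\le\rho:=\min\{1/4,\max\{\eps,C_1\tau\sqrt d\log d\}\}$.

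If $\rho>\eps$, finish with Lemma~\ref{lem:stages}(b). Since $\log t\le t^2$, we have $d\log(2\rho/\eps)\le Cd\log\log d+\tau^2d^2/\eps^2$, so the cost is as claimed. The total failure probability is below $1/3$. Taking $d_0\ge m/\eta$ and renaming $\eta$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:threshold}}
Write $L=\log d$, and take $d$ large. Constants may depend on $\tau$ and $\eps$.

\paragraph{Upper bound}
From a random start, Lemma~\ref{lem:stages}(a) reaches $dc^2\ge L^2$ in $O(d^2\log L)$ rounds. Now put $\alpha=1/(\tau d)$ and $T_1=\lceil L/(\alpha\sigma)^2\rceil$. In each of the next $T_1$ rounds, use \eqref{probe} with the $N$-way tie and a fresh Haar matrix $\Th$ in $\vu^\perp$. Then update
\[
\vu\leftarrow(\vu+\alpha\Th\vb_I)/\sqrt{1+\alpha^2\sigma^2}.
\]
This is a unit vector by \eqref{harm}. The cosines satisfy
\[
c_{t+1}\ge c_t(1+X_t)/\sqrt{1+\alpha^2\sigma^2},\qquad X_t=\alpha s_t\ell_I(\ze)/c_t .
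\]

Let $F(v)=\tau\log\sum_i\exp\{(r_i+v\ell_i(\ze))/\tau\}$. By \eqref{score} and the symmetry $\Th\to-\Th$,
\[
\E\,\ell_I(\ze)=\tfrac12\E\{F'(\lambda)-F'(-\lambda)\}=\tfrac12\E\int_{-\lambda}^{\lambda}F''(v)\,dv .
\]
Here $\tau F''(v)$ is the variance of $\ell_i(\ze)$ under softmax weights, and these weights are $(1+O(\|\ze\|))/N$. By \eqref{harm}, the variance is $N^{-1}\sum_i\ell_i(\ze)^2+O(\|\ze\|^3)$. Its mean is $\sigma^2/(2(d-1))+O(d^{-3/2})$. Conditionally on the past, and as long as $dc_t^2\ge L$, we therefore have
\[
\E X_t=\alpha^2\sigma^2s_t^2(1+O(d^{-1/2})),\qquad \E X_t^2\le C\alpha^2/L,\qquad|X_t|\le1/2 .
\]

Stop the process if $dc_t^2<L$. The martingale part of $\sum_t(X_t-X_t^2)$ has total variance at most $CT_1\alpha^2/L\le C$. By Kolmogorov's inequality, it stays bounded by a constant with probability at least $0.99$. On this event, $\log(1+X)\ge X-X^2$ gives
\[
\log c_t\ge\log c_{t'}+\alpha^2\sigma^2\sum_{j=t'}^{t-1}\big(\tfrac12-c_j^2\big)-C
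\]
for all $t'\le t\le T_1$, up to and including the stopping time.

If $c_j^2>1/L$ for some $j\le t$, take the last such $j$ as $t'$. This gives $c_t^2\ge\kappa/L$. Otherwise $t'=0$ gives $c_t^2\ge\kappa(L^2/d)\exp(\alpha^2\sigma^2t)$. In both cases $dc_t^2\ge L$, so the process is never stopped. At $t=T_1$ the second case would give $c_t^2>1$, and hence $c_{T_1}^2\ge\kappa/L$. Lemma~\ref{lem:stages}(a) and (b) now finish in $O(d^2\log L)$ rounds. The total failure probability is below $1/3$.

\paragraph{Lower bound}
Let $\vh$ be uniform and $T\le\sigma^{-2}\tau^2d^2(L-3\log L)$. Consider first the modified model in which $\mQ_t\tH\vh$ is replaced by its projection $\vz$ onto the ball of radius $L^{-1/2}$. There, every softmax weight is at most $e^{1/(L\tau)}/N$. The score with respect to $\vz$ is the centered version of $(2/\tau)\vv_I\vv_I\tH\vz$. By \eqref{harm}, its second moment is at most
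\[
\frac{4e^{1/(L\tau)}}{\tau^2N}\sum_i\|\vv_i\vv_i\tH\vz-\vz/p\|^2=\frac{4e^{1/(L\tau)}\sigma^2}{\tau^2}\|\vz\|^2 .
\]
The map $\vh\mapsto\vz$ is $1$-Lipschitz, and $\|\vz\|\le\|\mQ_t\tH\vh\|$. Lemma~\ref{lem:info}(a) and (b), with $\theta=1-1/L$, give
\[
\cI_t\le\beta\sum_{j<t}(\cI_j+p\log L),\qquad\beta=\frac{\sigma^2(1+O(1/L))}{\tau^2d^2}.
\]
Hence $\cI_T\le p\,e^{\beta T}\log L\le Cd(\log L)/L^3$.

Let $\mathcal E$ be the event that $|\widehat\vu\tH\vh|^2>1/L$, or that $\|\mQ_t\tH\vh\|^2>1/L$ for some $t\le T$. By Lemma~\ref{lem:info}(b), its probability under the product law is at most $(T+1)2^pe^{-d/(2L)}$. Part (c) then shows that $\PP(\mathcal E)\to0$ in the modified model. The two models have the same likelihood outside $\mathcal E$, so $\PP(\mathcal E)\to0$ in \eqref{model} as well. Since success implies $\mathcal E$, we conclude that $T^*>T$.

\subsection{Proof of Theorem~\ref{thm:lower}}
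(a) Given the seed, there are at most $N^T$ possible outputs. For uniform $\vh$, the success probability is thus at most $N^T\eps^{2(d-1)}$.

(b) Put $\va_t=\mQ_t\vv_{I_t}$. The score with respect to $\vh$ is the centered version of $(2/\tau)\va_t\va_t\tH\vh$, so
\begin{equation}\label{fisher}
\E\|\nabla_{\vh}\log p_t(I_t;\vh)\|^2\le4\tau^{-2}\,\E|\va_t\tH\vh|^2 .
\end{equation}
Let $\vh$ be uniform. Lemma~\ref{lem:info}(b) with $\theta=1/2$ gives $\E|\va_t\tH\vh|^2\le2(1+\cI_t)/d$. Lemma~\ref{lem:info}(a) then gives
\[
1+\cI_t\le1+\beta\sum_{j\le t}(1+\cI_j),\qquad\beta=\frac3{\tau^2d^2}\le\frac13 .
\]
By induction, $1+\cI_t\le(1-\beta)^{-t}\le e^{2\beta t}$. On the other hand, success with probability $2/3$ and Lemma~\ref{lem:info}(c), with $q=4^{-(d-1)}$, force
\begin{equation}\label{fano}
\cI_T\ge\big(\tfrac43(d-1)-1\big)\log2\ge d/3 .
\end{equation}
Comparing the two bounds proves (b).

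(c) Assume $\tau>0$, and put $n=d-1$ and $\sigma_0^2=64\eps^2/d\le1/d$. Let $\vh=(1,\vx)/\sqrt{1+\|\vx\|^2}$ with $\vx\sim\mathcal{CN}(\bm0,\sigma_0^2\mI_n)$. In this chart, the uniform law on lines has density $n!\,\pi^{-n}(1+\|\vx\|^2)^{-d}$. The density of our prior relative to it is therefore at most $\sigma_0^{-2n}/n!$. Any fixed output succeeds with probability at most $(d/64)^n/n!\le4^{-n}$, so \eqref{fano} holds again.

The map $\vx\mapsto\vh$ is $1$-Lipschitz. Lemma~\ref{lem:info}(a) and \eqref{fisher} give
\begin{equation}\label{local}
d/3\le\sigma_0^2\tau^{-2}\sum_{t\le T}\E|\va_t\tH\vh|^2 .
\end{equation}
Bounding each summand by $1$ proves the first claim.

For a non-adaptive strategy, \eqref{local} holds for every unitary rotation of this prior. Averaging over a Haar rotation makes $\vh$ uniform. Each round, viewed alone, is a one-round strategy. If $\tau d\ge3$, the proof of (b) gives $1+\cI_1\le2$ for that strategy, and hence $\E|\va_t\tH\vh|^2\le4/d$. This proves the second claim.

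\subsection{Proof of Theorem~\ref{thm:ties}}
Let $\rho=\kappa\sqrt\tau$. Take $\vh$ uniform on the cap $\{\sin(\vu_0,\vh)\le\rho\}$, with its phase chosen so that $\|\vh-\vu_0\|\le2\rho$. For any $\mQ$, write $p(i;\vh)$ for the law of the report. We claim that
\begin{equation}\label{sht}
\sum_i\sup_{\vh}p(i;\vh)\le k+\eta ,
\end{equation}
where the supremum is over the cap. This is trivial if $k=N$, so assume $k<N$.

Let $\vy$ be the projection of $\mQ\tH\vu_0$ onto the span of the codebook. On the cap, the $i$th score differs from $|\vv_i\tH\vy|^2$ by at most $4\rho\|\vy\|+4\rho^2$. By compactness and homogeneity, the $(k+1)$st largest of the numbers $|\vv_i\tH\vy|^2$ is below the largest by at least $\kappa_0\|\vy\|^2$, for some constant $\kappa_0>0$. Choose $L$ with $Ne^{-\kappa_0L^2/2}\le\eta$, and then choose $\kappa$ small.
\begin{itemize}
\item If $\|\vy\|\ge L\sqrt\tau$, the scores move by at most $\kappa_0\|\vy\|^2/4$. So $N-k$ fixed indices have probability at most $\eta/N$ throughout the cap.
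\item If $\|\vy\|<L\sqrt\tau$, then $p(i;\vh)\le e^{8\kappa L+8\kappa^2}p(i;\vu_0)\le2p(i;\vu_0)$, and $2\le k$.
\end{itemize}
This proves \eqref{sht}. Summing over report sequences, the success probability is at most $(k+\eta)^T(\eps/\rho)^{2(d-1)}$, which gives the bound.

For the last assertion, fix a line $[\vy]$. A tie among $2p$ given codewords at $\vy$ defines a semialgebraic set of codebooks of codimension at least $2p-1$. The lines form a family of real dimension $2p-2$. The union of these sets therefore has positive codimension, and so has measure zero.

\section{Proofs of Technical Lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:design}}
Take $M=\lceil C_2d\rceil$ independent Haar matrices, with $C_2$ large. Each column is uniform on the sphere. An $M\times l$ matrix with independent isotropic sub-Gaussian rows has norm $O(\sqrt M+\sqrt l)$ with high probability \cite[Theorem 4.6.1]{vershynin}. Applying this to each of the $p$ columns gives (D1).

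The open set $\{\vw\in\C^p:\|\vw\|<1,\ |\ell_1(\vw)-\ell_2(\vw)|>20\|\vw\|^2\}$ contains small multiples of $\vb_1-\vb_2$. Fix a closed cube $\mathcal K$ inside it. If $\sqrt d\,\ze_j\in\mathcal K$, then the inequality in (D2) holds. For $d\ge p+2$, the vector $\sqrt d\,\ze_j$ has density
\[
\frac{\Gamma(d-1)}{\pi^pd^p\,\Gamma(d-1-p)}\Big(1-\frac{\|\vw\|^2}d\Big)^{d-2-p},
\]
which is at least $\kappa$ on the unit ball.

As $\ve$ varies, the sets $\{\Th:\sqrt d\,\Th\tH\ve\in\mathcal K\}$ are intersections of $4p$ half-spaces, each involving one column of $\Th$. They thus have VC dimension at most $Cd$. By \cite[Theorem 8.3.23]{vershynin}, the expected uniform deviation of their empirical frequencies is at most $C\sqrt{d/M}$. For large $C_2$, Markov's inequality gives (D2).

\subsection{Proof of Lemma~\ref{lem:batch}}
\paragraph{One pair}
Fix an index and write $\ze=\Th_j\tH\ve$, $\ell_i=\ell_i(\ze)$ and $\Delta=|\ell_1-\ell_2|$. By \eqref{score}, the two rounds have scores $r_i\pm\lambda\ell_i$, and $\ip{\vxi}{\ve}=\ell_{I^+}-\ell_{I^-}$. The tie implies that $r_1,r_2\ge\max_ir_i-s^2\|\ze\|^2$.

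Call the index \emph{good} if it satisfies the inequality in (D2). Since $c\ge1/(10\sqrt d)$, a good index has $\lambda\Delta\ge4s^2\|\ze\|^2$.

Let $G$ be the largest modulus of the $2N$ Gumbel variables of the pair. Each report is within $2\tau G$ of the best noiseless score. Compare $I^+$ and $I^-$ with each other and add the two inequalities. For a good index, compare them instead with the indices $1$ and $2$, in the favorable order. This gives
\begin{equation}\label{path}
\ip{\vxi}{\ve}\ge\tfrac12\Delta\,\bm1\{\text{good}\}-4\tau G/\lambda .
\end{equation}

For $\tau>0$, let $F(v)=\tau\log\sum_i\exp\{(r_i+v\ell_i)/\tau\}$, and let $q_i\propto e^{r_i/\tau}$ be a probability vector. By convexity of $F$,
\[
\E\ip{\vxi}{\ve}=F'(\lambda)-F'(-\lambda)\ge\frac{F(\lambda)+F(-\lambda)-2F(0)}\lambda
=\frac\tau\lambda\log\sum_{i,i'}q_iq_{i'}\cosh\frac{\lambda(\ell_i-\ell_{i'})}\tau\ge0 .
\]
For a good index, put $x=\lambda\Delta/\tau$. Then $q_1,q_2\ge e^{-x/4}/N$. The last logarithm is therefore at least
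\[
\log\{1+2N^{-2}e^{-x/2}(\cosh x-1)\}\ge\kappa\min\{x^2,x\}.
\]
This inequality holds because the ratio of the logarithm to $\min\{x^2,x\}$ is continuous and positive, with positive limits at $0$ and $\infty$. So $\E\ip{\vxi}{\ve}\ge\kappa\Delta\min\{1,x\}$. Averaging with (D2), and using \eqref{path} when $\tau=0$, we obtain
\begin{equation}\label{mean}
\E\ip{\bar\vxi}{\ve}\ge\kappa\mu/\sqrt d .
\end{equation}

\paragraph{The norm of the mean}
The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the laws of $I^+$ and $I^-$ differ in $\ell_1$ by at most $t_j=\min\{2,4\lambda\|\ze_j\|/\tau\}$, where $t_j=2$ if $\tau=0$. For a unit vector $\vx\in\vu^\perp$, Cauchy--Schwarz and (D1) give
\[
|\ip{\E\bar\vxi}{\vx}|\le M^{-1}\sum_j\|\Th_j\tH\vx\|\,t_j\le C\mu/\sqrt d .
\]

\paragraph{Fluctuations}
The $n$ vectors $\vxi$ of the batch are independent and have norm at most $2$. Let $\bm\Sigma$ be the sum of their real covariance matrices. Then $\operatorname{tr}\bm\Sigma\le4n$, and $\|\bm\Sigma\|\le Cn/d$ by (D1). By Chebyshev's inequality, $\ip{\bar\vxi}{\ve}$ is at least half the bound in \eqref{mean}, except with probability $C/(n\mu^2)$.

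Next, $n^2\|\bar\vxi-\E\bar\vxi\|^2\le16n+Z$, where $Z$ is the sum of the inner products between distinct centered summands. We have $\E Z^2\le2\operatorname{tr}\bm\Sigma^2\le Cn^2/d$. Therefore
\[
\PP\{Z>n(1+n\mu^2/d)\}\le\frac C{d(1+n\mu^2/d)^2}\le\frac C{n\mu^2}.
\]
Outside these two events, $\ip{\bar\vxi}{\ve}\ge\kappa\mu/\sqrt d$ and $\|\bar\vxi\|^2\le C(1/n+\mu^2/d)$. This proves the first assertion.

If $M$ divides $n$, then (D1) gives $\|\bar\vxi\|\le C/\sqrt d$ for all reports. Also, \eqref{path} and (D2) give $\ip{\bar\vxi}{\ve}\ge\kappa/\sqrt d-4\tau\bar G/\lambda$, where $\bar G$ is the average of $G$ over the batch. Since $\E\bar G\le C$, Markov's inequality proves the second assertion.

\subsection{Proof of Lemma~\ref{lem:stages}}
Let $A$ be a large constant.

(a) For each $m_j=2^jm<m'$, $j\ge0$, run a batch of the least allowed size $n\ge A(m_j+\tau^2d^2)$. Then set $\vu'=(\vu+\widehat\vxi)/\sqrt2$. The new cosine satisfies $c'\ge(c+s\ip{\widehat\vxi}{\ve})/\sqrt2$. We show that $dc^2\ge m_j$ leads to $dc'^2\ge2m_j$, using $m_j/d\le\kappa_1^2/32$.

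If $s\le1/2$, then $c'^2\ge(c-s)^2/2\ge1/16\ge2m_j/d$. If $s>1/2$, then $n\mu^2\ge Am_j/4$. By Lemma~\ref{lem:batch}, except with probability $C/(Am_j)$,
\[
c'^2\ge\frac{\kappa_1^2}8\min\Big\{1,\frac{Am_j}{4d}\Big\}\ge\frac{2m_j}d .
\]
The failure probabilities sum to at most $C/A$, and the batch sizes sum to the stated bound.

(b) Put $q^2=1-3c_0\kappa_1^2/16$. For each $\rho_j=q^j\rho>\eps$, $j\ge0$, let $n$ be the least multiple of $M$ with
\[
n\ge A\{d+\tau^2d^2/(\rho_j\eps)\}.
\]
Run a batch, and normalize $\vu+\alpha\widehat\vxi$, where $\alpha=\kappa_1\rho_j/4$. The new sine satisfies
\[
s'\le\|\vh-c(\vu+\alpha\widehat\vxi)\|=\|s\ve-c\alpha\widehat\vxi\| .
\]
We show that $s\le\rho_j$ leads to $s'\le q\rho_j$. The condition on $\rho$ ensures that $c\ge c_0$ and $dc^2\ge1/100$.

If $s\le\rho_j/2$, then $s'\le3\rho_j/4\le q\rho_j$. Otherwise $\mu^2\ge\kappa\min\{1,\rho_j^2/(\tau^2d)\}$, so $n\mu^2\ge\kappa Ad\ge d$. Unless the batch fails, $\ip{\widehat\vxi}{\ve}\ge\kappa_1$, and then
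\[
s'^2\le\rho_j^2-c\alpha(\kappa_1\rho_j-\alpha)\le q^2\rho_j^2 .
\]

It remains to add up the failure probabilities. If $\rho_j\le\tau\sqrt d$, then $n\mu^2\ge\kappa Ad\rho_j/\eps$, so the batch fails with probability at most $C\eps/(A\rho_j)$. If $\rho_j>\tau\sqrt d$, the two bounds of Lemma~\ref{lem:batch} give
\[
C\min\{1/A,\ \tau\sqrt d/\rho_j\}\le CA^{-1/2}(\tau\sqrt d/\rho_j)^{1/2}.
\]
Both series are geometric, and their total is at most $CA^{-1/2}$. Finally, there are at most $C\log(2\rho/\eps)$ batches, and $\sum_j1/\rho_j\le C/\eps$. This gives the number of rounds.

\subsection{Proof of Lemma~\ref{lem:search}}
Fix $\alpha\in(0,1-\pi)$ and $A>1$. Let $m$ be large, and put $\rho=m^{-A}$. Implied constants may depend on $\alpha$, $A$ and the $f_i$, but not on $m$.

Define $\varphi_i=\min\{1,(2-(\max_jf_j-f_i)/\beta_0)_+\}$. Since the maximizer is almost surely unique, we can choose $\beta_0>0$ so that $\E\varphi_i(\bm\gamma)\le\pi+\alpha/2$ for all $i$. Choose $0<\beta\le\beta_0$ with $N(2\beta)^{1/4}\le\alpha/4$, and put $\nu_0=\beta\rho/\sqrt m$.

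\paragraph{Splitting an arbitrary measure}
Let $P$ be any probability measure on the unit ball of $\C^m$. We claim that there are a subspace $U$ of dimension at most $r=\beta^{-1}\log(1+\rho^{-2})=O(\log m)$ and a query $(\Th,\bm0)$ such that, for every $i$,
\begin{equation}\label{split}
P\{\vx:\operatorname{dist}(\vx,U)\ge\rho\text{ and $i$ is $\nu_0$-admissible at }\vx\}\le\pi+\alpha .
\end{equation}
The choice of $U$ is in the spirit of Forster's isotropic position \cite{forster}. The choice of $\Th$ uses the second-moment argument of Diaconis and Freedman \cite{df}.

Write $\vx_\perp$ for the projection of $\vx$ onto $U^\perp$, and put
\[
\bm M_U=\int\frac{\vx_\perp\vx_\perp\tH}{\rho^2+\|\vx_\perp\|^2}\,dP .
\]
Start from $U=\{\bm0\}$. While $\|\bm M_U\|>\beta$, add a top eigenvector of $\bm M_U$ to $U$. Since $\log(1-t)\le-t$, each step lowers $\int\log(\rho^2+\|\vx_\perp\|^2)\,dP$ by at least $\beta$. This integral lies between $\log\rho^2$ and $\log(1+\rho^2)$, so there are at most $r$ steps.

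For the final $U$, let $\mathcal A=\{\|\vx_\perp\|\ge\rho\}$ and $\tilde\vx=\vx_\perp/\|\vx_\perp\|$. The matrix $\int_{\mathcal A}\tilde\vx\tilde\vx\tH dP$ has trace at most $1$ and norm at most $2\beta$. Hence
\begin{equation}\label{orth}
\iint_{\mathcal A\times\mathcal A}|\tilde\vx\tH\tilde\vx'|^2\,dP\,dP\le2\beta .
\end{equation}

Let $m'=\dim U^\perp$. In a basis of $U^\perp$, let $\bm G$ be an $m'\times p$ standard complex Gaussian matrix, and put $\Th=\bm G(\bm G\tH\bm G)^{-1/2}$. By homogeneity, the left side of \eqref{split} is at most
\[
Y_i=\int_{\mathcal A}\varphi_i(\sqrt{m'}\,\Th\tH\tilde\vx)\,dP .
\]
Define $Y_i'$ in the same way, with $\bm G\tH\tilde\vx$ as the argument of $\varphi_i$. The function $\varphi_i$ is bounded and Lipschitz, and $\bm G\tH\bm G/m'\to\mI$ in probability. The joint law of the two arguments does not depend on $\tilde\vx$. Therefore $\E|Y_i-Y_i'|\to0$ as $m\to\infty$, uniformly in $P$.

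Clearly $\E Y_i'\le\pi+\alpha/2$. Up to a phase rotation, $\bm G\tH\tilde\vx$ and $\bm G\tH\tilde\vx'$ are standard Gaussian vectors with coordinatewise correlation $|\tilde\vx\tH\tilde\vx'|$. Gebelein's inequality \cite{gebelein} states that the correlation between any two functions of them is at most this number. So \eqref{orth} gives $\operatorname{Var}Y_i'\le\sqrt{2\beta}$. For large $m$,
\[
\E\max_i(Y_i-\pi-\alpha/2)_+\le N(2\beta)^{1/4}+o(1)<\alpha/2 .
\]
Some realization of $\Th$ therefore satisfies \eqref{split}.

\paragraph{Reduction to a short list}
Let $S_0$ be the unit ball. At step $t$, apply the claim to the uniform measure on $S_{t-1}$, obtaining $U_t$ and a query. If $S_{t-1}$ is a null set, take $U_t=\{\bm0\}$ and any query. Let $S_t$ consist of the points of $S_{t-1}$ that are at distance at least $\rho$ from $U_t$ and at which the received answer is $\nu_0$-admissible. Stop after
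\[
D=1+\Big\lfloor\frac{2m\log(8/\nu_0)}{\log(1/(\pi+\alpha))}\Big\rfloor
\]
steps. By \eqref{split}, $S_D$ has smaller volume than a ball of radius $\nu_0/8$.

Let $\nu\le\nu_0/2$, and suppose that the true $\vx$ is at distance at least $2\rho$ from every $U_t$. The function $\max_jf_j-f_i$ is $2$-Lipschitz, so $S_D$ contains all points of $S_0$ within $\nu_0/4$ of $\vx$. These include a ball of radius $\nu_0/8$, which is a contradiction.

Hence $\vx$ is within $2\rho$ of some $U_t$. Let $\mathcal L$ be the union of $\rho$-nets of the unit balls of $U_1,\dots,U_D$. Then some $\vx^*\in\mathcal L$ is within $3\rho$ of $\vx$, and
\[
\log|\mathcal L|\le\log D+2r\log(3/\rho)=O(\log^2m).
\]

\paragraph{Measuring one projection}
For any $\Th\in\St(m,p)$, we can locate $\Th\tH\vx$ within $\rho$ using $O(\log m)$ queries, as follows. Since $\pi<1$, there are $\vz_1,\vz_2\in\C^p$ with unique and different maximizers. Given $\ze\ne\ze'$ in $\C^p$, choose a unitary matrix $\bm R$, a vector $\vw$ and $t>0$ with
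\[
\bm R\ze-\vw=t\vz_1,\qquad\bm R\ze'-\vw=t\vz_2 .
\]
For small $\nu_1$, these two points have no common $\nu_1$-admissible answer. The same holds for all pairs near $(\ze,\ze')$.

By compactness, finitely many choices of $(\bm R,\vw)$ and a single $\nu_1>0$ separate all pairs in the unit ball of $\C^p$ at distance at least $1/2$. The answers to the queries $(\Th\bm R\tH,\vw)$ therefore determine $\Th\tH\vx$ within $1/2$. Recenter, rescale and repeat until the radius is at most $\rho$. By homogeneity, this works if $\nu\le\nu_1\rho$.

\paragraph{Searching the list}
For a fixed vector $\vz$, a Haar matrix $\Th\in\St(m,p)$ satisfies $\|\Th\tH\vz\|\ge\|\vz\|/(2\sqrt m)$ with probability at least $3/4$. By a union bound, there are $O(\log^2m)$ matrices $\Th_j$ such that every difference of two points of $\mathcal L$ satisfies this inequality for some $j$.

Measure each $\Th_j\tH\vx$ within $\rho$. Output a point $\widehat\vx\in\mathcal L$ whose projections are all within $4\rho$ of the measured values. The point $\vx^*$ qualifies. Any qualifying point has $\|\Th_j\tH(\widehat\vx-\vx^*)\|\le8\rho$ for all $j$, so $\|\widehat\vx-\vx^*\|\le16\rho\sqrt m$. Thus
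\[
\|\widehat\vx-\vx\|\le19\rho\sqrt m=\frac1{2K\sqrt m},\qquad K=\frac{m^{A-1}}{38}.
\]

The depth of the tree is $D+O(\log^3m)$. As $m\to\infty$, its ratio to $2m\log K/\log(1/\pi)$ tends to
\[
\frac{A+1/2}{A-1}\cdot\frac{\log(1/\pi)}{\log(1/(\pi+\alpha))}.
\]
Choosing $\alpha$ small, $A$ large, and then $m$ large completes the proof.

\subsection{Proof of Lemma~\ref{lem:info}}
(a) Both priors satisfy the logarithmic Sobolev inequality $\int f\log f\le\Lambda\int\|\nabla f\|^2/f$ for probability densities $f$, with the stated $\Lambda$ \cite[Chapter 5]{bgl}. For the sphere, this follows from its Ricci curvature $2d-2$. Apply the inequality to the posterior density, which is proportional to $\prod_{j\le t}p_j(I_j;\vx)$, and average over the data. This gives
\[
\cI_t\le\Lambda\,\E\Big\|\sum_{j\le t}\nabla\log p_j(I_j;\vx)\Big\|^2 .
\]
Given $\vx$, the summands are martingale differences, so the cross terms vanish. A spherical gradient is no longer than the Euclidean one.

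(b) For fixed $\bm A$, the variable $\|\bm A\tH\vh\|^2$ has the Beta$(l,d-l)$ law. Its $j$th moment is at most $l(l+1)\cdots(l+j-1)/d^j$. Summing the exponential series gives the first claim. The second follows from the Donsker--Varadhan inequality $\E_PX\le\operatorname{KL}(P\|P')+\log\E_{P'}e^X$, with $P$ the joint law and $P'$ the product law.

(c) Apply the same inequality to $X=\bm1_{\mathcal E}\log(1/q)$.

\section{Conclusion and Future Work}\label{sec:end}
For a single-antenna user, we have determined the number of adaptive PMI rounds for every codebook and temperature, up to codebook-dependent constants. For harmonic codebooks in high dimension, hard PMI attains the vector quantization limit to first order, and the leading constant at fixed temperature is explicit. The results are theoretical, and no simulations are reported.

Three questions remain. The first is the exact hard-PMI constant for codebooks with unequal Voronoi cells, where our bounds differ by the factor $\log N/\log(1/\pi_*)$. The second is a practical replacement for the table in Lemma~\ref{lem:search}. The third is the extension to matrix-valued channels with multi-stream feedback.

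\end{document}
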